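# Bayesian variable selection beyond normality: a finite-sample no-harm theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal error models can make Bayesian variable selection more sensitive, but when they are wrong they can do worse than the Normal model they replace. We show that this risk essentially disappears once the assumed errors contain an independent Normal component of unknown variance. The rest of the error model is arbitrary, and so is the true error vector. The covariates are Gaussian with unknown covariance. Three comparisons then hold in finite samples, up to a few degrees of freedom. The posterior mean has no larger covariance than least squares. Bayes factors for spurious variables are on average no larger than their Normal counterparts. Evidence for active variables accumulates at least at the Normal rate. This evidence also never accumulates faster than under the true error distribution, which proves for such models a triangle inequality left open by Rossell and Rubio. We show that the inequality can fail for their two-piece models. As a consequence of the comparisons we obtain high-dimensional selection consistency with no smoothness, symmetry or independence conditions on the errors. For independent covariates it holds down to the information-theoretic sample size for Normal errors.

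## 1. Introduction

Abandoning Normal errors in regression is usually a gamble. A skewed or thick-tailed likelihood extracts more information when it resembles the truth. When it does not, one may lose the main virtue of least squares, which is that its performance depends on the errors only through their variance. We ask whether one can have the gain without this risk.

Consider the linear model
$$y=X\theta^*+\epsilon, \tag{1}$$
where $X$ is $n\times p$ with rows $x_i^T$. A model is a subset $\gamma\subset\{1,\dots,p\}$, with size $p_\gamma$, design matrix $X_\gamma$ and $d_\gamma=n-p_\gamma$ residual degrees of freedom. The support of $\theta^*$ is $\gamma^*$, and $s=p_{\gamma^*}$.

Rossell and Rubio (2018) selected $\gamma$ under two-piece Normal and Laplace errors. They showed for fixed $p$ that misspecification changes the exponential rate at which Bayes factors detect active variables. They reduced the sign of the change to a triangle-type inequality between Kullback–Leibler (KL) divergences, whose validity they left open (their Section 5.2). Their results also exhibit the gamble. For instance, assuming Laplace errors when they are Normal inflates variances by $\pi/2$.

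Several frequentist procedures are asymptotically as efficient as least squares under all regular error distributions. These include normal scores (Chernoff and Savage, 1958), adaptive estimators (Stone, 1975; Bickel, 1982) and optimal convex M-estimators (Feng et al., 2024). Amengual et al. (2023) report favourable simulations for Normal mixture pseudo-likelihoods. These works concern particular procedures in fixed dimension. When $p$ is proportional to $n$, even maximizing the correct likelihood can be worse than least squares (El Karoui et al., 2013).

On the Bayesian side, Maruyama and Strawderman (2010) gave Bayes factors that are invariant over spherically symmetric errors. Sáenz and Sur (2026) described limits of misspecified posterior marginals for proportional $p$ and $n$. The closest selection results are those of Chae et al. (2019) and Lee et al. (2020) for Dirichlet process mixtures. They allow fixed designs, but need symmetric, very smooth, light-tailed errors and $(s\log p)^6\ll n$. Grünwald and van Ommen (2017) showed that misspecified posteriors can fail badly, and related this to non-convexity of the model.

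Our results apply to a whole class of likelihoods, namely any error model to which a Normal *nugget* is added. The main ones, Propositions 2, 5 and 6, compare such a model with the Normal one for each $n$ and each individual error vector. Their constants do not depend on the error model. To our knowledge no such comparison was available. The nugget makes the integrated likelihood superharmonic. Superharmonic marginals are classical in shrinkage estimation (Stein, 1981; George et al., 2006), where they come from the prior on a mean. Here they come from the error model, and the Gaussian averaging is over the covariates.

Sections 2 and 3 define the likelihood and prior. Section 4 treats estimation and Section 5 model selection. Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. Likelihood

**Definition 1.** Let $F$ be a probability distribution on $\mathbb R^n$, not depending on $X$, with $E_F\|\xi\|^n<\infty$. The *nugget model* generated by $F$ assumes that
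$$y=X_\gamma\theta_\gamma+\tau\xi+\sqrt\vartheta\,z, \tag{2}$$
where $\xi\sim F$ and $z\sim N(0,I_n)$ are independent and $\tau,\vartheta>0$ are unknown.

Any shape parameters are integrated into $F$. For example, the $\xi_i$ may be two-piece Laplace with a prior on the asymmetry. The errors then follow the Normal–Laplace distribution (Reed, 2006), whose density is explicit and log-concave. Drawing the $\xi_i$ from a Dirichlet process with Normal base measure gives a non-parametric location mixture of Normals. A Gaussian $F$ gives a random effects model. An atom of $F$ at zero lets the model collapse onto Normal errors, and mixing several choices of $F$ lets the data choose among them.

We never assume that (2) is true.

## 3. Prior formulation

In all models we set $p(\tau,\vartheta)=\mathrm I(0<\tau<\sqrt\vartheta)$. The constraint is mild, since $F$ may have any scale.

We give $\theta_\gamma$ the constant density $c_\gamma|X_\gamma^TX_\gamma|^{1/2}$. The height $c_\gamma>0$ may depend on the Normal sufficient statistics $S=(X^TX,X^Ty,y^Ty)$. In particular, one may use a local or non-local prior density evaluated at the least squares estimate, as in a Laplace approximation. Proper priors are addressed in Propositions 5(ii) and 8.

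Let $V\subset\mathbb R^n$ be a subspace of dimension $d\geq4$, with orthogonal projection $P_V$. Write $\phi^V_\vartheta(r)=(2\pi\vartheta)^{-d/2}e^{-\|P_Vr\|^2/(2\vartheta)}$ and
$$m_V(r)=\int_0^\infty\!\!\int_{\tau^2}^\infty E_F\,\phi^V_\vartheta(r-\tau\xi)\,d\vartheta\,d\tau,\qquad m_V^N(r)=\int_0^\infty\phi_\vartheta^V(r)\,d\vartheta=G_d\|P_Vr\|^{2-d},$$
where $G_d=\Gamma(d/2-1)/(2\pi^{d/2})$. Let $V_\gamma$ be the orthogonal complement of the columns of $X_\gamma$. We abbreviate the subscript $V_\gamma$ to $\gamma$, and omit it when $V=\mathbb R^n$.

The integrated likelihood is $p(y\mid\gamma)=c_\gamma m_\gamma(y)$. Under Normal errors with a flat prior on their variance it is $c_\gamma m_\gamma^N(y)$.

**Proposition 1.** *For every $F$:*

*(i) $m_V(\kappa r)=\kappa^{3-d}m_V(r)$ for $\kappa>0$.*

*(ii) $E\,m_V(r+\sqrt t\,z)\leq m_V(r)$ for $t>0$ and $z\sim N(0,I_n)$.*

*(iii) On $V\setminus\{0\}$, $m_V$ is positive and $C^2$, with $\Delta m_V\leq0$.*

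*(iv) If $V$ is the orthogonal sum of $V'$ and $W$, then $\int_Wm_V(r+x)\,dx=m_{V'}(r)$. The same holds for $m^N$.*

Part (ii) says that the error model can absorb an omitted Gaussian covariate. This property forces a nugget. By the Riesz representation theorem (Doob, 1984), a lower semicontinuous $\tilde m:\mathbb R^n\to[0,\infty]$ with $n\geq3$ and $\tilde m\not\equiv\infty$ satisfies (ii) if and only if
$$\tilde m(r)=c+\int\!\!\int_0^\infty\phi_\vartheta(r-\zeta)\,d\vartheta\,\nu(d\zeta)$$
for a constant $c\geq0$ and a measure $\nu$.

## 4. Parameter estimation

We use the following conditions.

**A1.** The $x_i$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite and unknown.

**A2.** Model (1) holds with $\epsilon$ an arbitrary fixed non-zero vector.

**A3.** Under $F$, $\|\xi\|^2\leq Kn$ almost surely, for some $K\geq1$.

Random errors independent of $X$ are covered by conditioning on them. An intercept and a non-zero covariate mean are handled by projecting out the constant vector, which replaces $n$ by $n-1$.

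Condition A3 concerns the working model only, and is needed only for Corollary 1 and Proposition 8. Suppose the $\xi_i$ are independent and identically distributed (i.i.d.) and $K>E\xi_1^2$. Then imposing A3 by truncation changes $F$ by $o(1)$ in total variation.

### 4.1. Comparison with least squares

**Proposition 2.** *Assume A1–A2, $\gamma^*\subset\gamma$ and $d_\gamma\geq5$. Let $\hat\theta_\gamma=E(\theta_\gamma\mid y,\gamma)$ be the posterior mean under any nugget model, and let $\hat\theta_\gamma^{LS}$ be the least squares estimator. Given $X_\gamma^TX_\gamma$, both are unbiased and*
$$\operatorname{Cov}(\hat\theta_\gamma\mid X_\gamma^TX_\gamma)\preceq\frac{d_\gamma^2-1}{(d_\gamma-4)^2}\operatorname{Cov}(\hat\theta^{LS}_\gamma\mid X_\gamma^TX_\gamma).$$

The factor is $1+8/d_\gamma+O(d_\gamma^{-2})$, whatever the ratio $p_\gamma/n$. The bound holds even if $F$ is chosen by an adversary who knows $\epsilon$. Some inflation is unavoidable, since under Normal errors least squares is the unique minimum variance unbiased estimator.

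Without a nugget no such bound exists. The Laplace likelihood has asymptotic variance inversely proportional to the squared error density at the median, and that density can be arbitrarily small.

### 4.2. Efficiency gains

This protection does not prevent the model from learning the error distribution. Suppose that $\epsilon$ has joint density $f^{(n)}$. Consider (1) with $j$ covariates, all included under a flat prior. Let $D_j$ be the expectation of $\mathrm{KL}(\pi_0\,\|\,\pi)$, where $\pi_0$ and $\pi$ are the marginal posteriors of $\theta_j$ under $f^{(n)}$ and under the nugget model.

**Proposition 3.** *Assume A1, that $\epsilon$ is independent of $X$, and that $E\|\epsilon\|^2=n\sigma^2<\infty$. Then*
$$\sum_{j=1}^{n-4}D_j\leq E\log\frac{f^{(n)}(\epsilon)}{m(\epsilon)}+\log(\pi\sigma^3)+2.$$

Suppose the errors are i.i.d. from $f$, and the working model is a fixed mixture of i.i.d. laws that charges every KL neighbourhood of $f$. Then the right side is at most $o(n)$, by restricting the prior to such a neighbourhood and applying Jensen's inequality (Barron, 1999). Hence the posterior of a coefficient merges with that of an oracle who knows $f$, for all but $o(n)$ of the dimensions $j\leq n-4$.

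For non-Gaussian covariates Proposition 2 has an asymptotic counterpart.

**Proposition 4.** *Let $\mathcal Q$ be a family of densities closed under shifts, rescaling and convolution with Normal densities. Let $\epsilon_1$ have variance $\sigma^2\in(0,\infty)$. Suppose that $q$ maximizes $E\log q(\epsilon_1)$ over $\mathcal Q$, and that $\psi=-(\log q)'$ has a bounded continuous derivative. Put $A=E\psi'(\epsilon_1)$ and $B=E\psi(\epsilon_1)^2$. Then*
$$\sigma^{-2}\leq B\leq A.$$
*The first inequality is strict unless $\psi(\epsilon_1)$ is almost surely affine in $\epsilon_1$.*

The sandwich covariance of the slopes is $(B/A^2)\operatorname{Cov}(x_1)^{-1}$, and the model-based covariance is $A^{-1}\operatorname{Cov}(x_1)^{-1}$. Proposition 4 gives $B/A^2\leq1/A\leq\sigma^2$. Thus, whenever the usual fixed-$p$ asymptotics apply, model-based intervals are both valid and no wider than those of least squares.

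## 5. Model selection

### 5.1. Spurious variables

**Proposition 5.** *Assume A1 and take any nugget model.*

*(i) Suppose that $y$ is conditionally independent of $X$ given $X_{\gamma_0}$, with $P_{\gamma_0}y\neq0$ almost surely. For all $\gamma\supset\gamma_0$ with $d_\gamma\geq4$,*
$$E\left[\frac{m_\gamma(y)}{m_{\gamma_0}(y)}\,\Big|\,S,y,X_{\gamma_0}\right]\leq\frac{d_{\gamma_0}-3}{d_\gamma-3}\;\frac{m^N_\gamma(y)}{m^N_{\gamma_0}(y)}.$$

*(ii) Assume also A2 and $n\geq4$. Fix $\theta\in\mathbb R^p$, and let $\omega$ be the angle between $y-X\theta$ and $\epsilon$. On the event $\cos\omega>0$,*
$$E\left[\frac{m(y-X\theta)}{m(y-X\theta^*)}\,\Big|\,S\right]\leq\frac1{\cos\omega}\left(\frac{\|y-X\theta^*\|}{\|y-X\theta\|}\right)^{n-3}.$$

Part (i) does not need model (1). The dependence of $y$ on $X_{\gamma_0}$ may be non-linear or heteroscedastic.

The bound is linear, so it can be summed over any number of models. Consider the total posterior odds, against $\gamma_0$, of its strict supersets of size at most $\bar s$. Their conditional mean is at most $(n-3)/(n-\bar s-3)$ times the odds under Normal errors. For $\bar s\leq n/2$, any multiplicity correction that makes the Normal odds vanish therefore works for every nugget model.

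Part (ii) is the analogous statement for likelihood ratios, and can be integrated against any prior on $\theta$.

### 5.2. Bayes factor rates

Let $t_\gamma=\operatorname{Var}(x_1^T\theta^*\mid x_{1\gamma})$ be the signal that $\gamma$ misses. Since $m_{\gamma^*}(y)=m_{\gamma^*}(\epsilon)$,
$$\frac{m_\gamma(y)}{m_{\gamma^*}(y)}=L_\gamma\,\frac{m_\gamma(\epsilon)}{m_{\gamma^*}(\epsilon)},\qquad L_\gamma=\frac{m_\gamma(y)}{m_\gamma(\epsilon)}. \tag{3}$$
Thus $L_\gamma$ is the whole effect of the signal on this ratio. Denote by $I_f(t)$ the mutual information between $z_1\sim N(0,1)$ and $\epsilon_1+\sqrt t\,z_1$, where $\epsilon_1\sim f$ is independent of $z_1$.

**Proposition 6.** *Assume A1–A2 and $d_\gamma\geq7$. Take any nugget model, and let $R_\gamma=d_\gamma t_\gamma/\|P_\gamma\epsilon\|^2$.*

*(i) For all $\lambda\in(0,1]$,*
$$E(L_\gamma^\lambda\mid X_\gamma)\leq\{1+(1-\lambda)R_\gamma\}^{-\lambda(d_\gamma-6)/2}.$$
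*In particular, $E(-\log L_\gamma\mid X_\gamma)\geq\frac{d_\gamma-6}2\log(1+R_\gamma)$.*

*(ii) If the $\epsilon_i$ are drawn i.i.d. from a density $f$, independently of $X$, then $E(-\log L_\gamma)\leq nI_f(t_\gamma)$.*

The Normal likelihood has $-\log L_\gamma\approx\frac{d_\gamma}2\log(1+R_\gamma)$, so part (i) matches it up to six degrees of freedom. The moment bound has the form of Gallager's (1965) exponent for the Gaussian channel. Lapidoth (1996) showed that least squares decoding keeps the Gaussian rate under non-Gaussian noise. Part (i) extends that protection to every nugget likelihood.

**Corollary 1.** *Fix $p$, $\Sigma$, $\theta^*$ and $\gamma\not\supset\gamma^*$. Assume A1, and let the errors be i.i.d. from $f$, independent of $X$, with $E\epsilon_1^2=\sigma^2<\infty$. Assume A3 with $\log K=o(n)$, and $\log(c_\gamma/c_{\gamma^*})=o_p(n)$. Then*
$$\frac12\log\Big(1+\frac{t_\gamma}{\sigma^2}\Big)+o_p(1)\leq\frac1n\log\frac{p(y\mid\gamma^*)}{p(y\mid\gamma)}\leq I_f(t_\gamma)+o_p(1).$$

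The triangle inequality of Rossell and Rubio states that the misspecified rate is at most the correct rate. The correct rate is the smallest KL divergence from the truth to model $\gamma$ within an error family containing $f$. It is at least $I_f(t_\gamma)$, which is the smallest divergence over *all* conditional densities of $y_1$ given $x_{1\gamma}$.

So under the conditions of Corollary 1 the triangle inequality always holds. Moreover, among nugget models the Normal one loses the most. The inequality is not true in general.

**Proposition 7.** *Let $\mathcal Q$ be the Laplace family, the two-piece Laplace family, or the union of the two-piece Normal and two-piece Laplace families. Let $q_v$ be the convolution of the standard Laplace density with $N(0,v)$. Take $p=1$, $\Sigma=1$, $\theta^*=1$ and $f=q_\delta\notin\mathcal Q$. For all small $\delta>0$, the misspecified rate*
$$a_1=\sup_{g\in\mathcal Q,\ \theta}E\log g(y_1-x_1\theta)-\sup_{g\in\mathcal Q}E\log g(y_1)$$
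*strictly exceeds $I_f(1)$, which is the rate under the correct family $\{q_v:v\geq0\}$.*

### 5.3. High-dimensional consistency

Now let $n,p\to\infty$, with $\Sigma$, $\theta^*$, $\epsilon$ and $F$ varying freely. We consider all models of size at most $\bar s$, where $1\leq s\leq\bar s=o(n)$. We set $p(\gamma)c_\gamma\propto p^{-bp_\gamma}$ for a constant $b$. Define
$$\sigma_n^2=\frac{\|\epsilon\|^2}n,\qquad\varrho=\min_{\gamma\not\supset\gamma^*,\ p_\gamma\leq\bar s}\frac{t_\gamma}{\sigma_n^2\,|\gamma^*\setminus\gamma|}\ \geq\ \frac{\lambda_{\min}(\Sigma)\min_{j\in\gamma^*}\theta_j^{*2}}{\sigma_n^2}.$$

**Proposition 8.** *Assume A1–A3 and $\log K+|\log\sigma_n|=o(\log p)$. Then $p(\gamma^*\mid y)\to1$ in probability in each of the following cases.*

*(i) $b>2$ and $n\log(1+s\varrho/2)\geq(2b+5)s\log p$.*

*(ii) $b>1$, the inactive covariates are independent of the active ones, $\log s+\log(1+\theta^{*T}\Sigma\theta^*)=o(\log p)$, and $n\log(1+s\varrho)\geq2b's\log p$ for some constant $b'>b$.*

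*The same holds under proper uniform priors on $\{\|X_\gamma\theta_\gamma\|\leq\Lambda_n\}$, provided that $K\|y\|/\Lambda_n\to0$ in probability.*

Take $\Sigma=I$, equal non-zero coefficients, Normal errors and $\log s=o(\log p)$. Fano's inequality then shows that any method that is consistent over all supports needs $n\log(1+s\varrho)\geq(2-o(1))s\log p$ (see Scarlett and Cevher, 2017). As $b\downarrow1$, case (ii) reaches this sample size for every $F$ and every error vector meeting the size conditions. The prior penalty needs no knowledge of the shape of the errors.

## 6. Discussion

Adding a Normal nugget changes the task of choosing an error model. A good choice brings the gains in Section 4.2, whereas a poor one leaves us essentially where the Normal model would have. Besides a few degrees of freedom, the one further cost is that a sharper likelihood pays a larger Occam factor per variable. This cost is of order at most $\sqrt K$, and it is the reason for Condition A3.

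Our finite-sample results rely on Gaussian covariates, and for other designs we have only Proposition 4. Except in Proposition 5(i), the errors must be independent of the covariates. A comparison with the Normal model also says little when gross outliers make $\|\epsilon\|$ very large. Finally, (2) is a Normal linear model given $\xi$, which suggests simple Gibbs samplers, but we have not studied their cost or run simulations.

# Supplementary material

## 7. Proofs

### 7.1. Proof of Proposition 1

Part (i) follows from the substitution $(\tau,\vartheta)\mapsto(\kappa\tau,\kappa^2\vartheta)$. In Part (ii), averaging over $z$ replaces $\phi^V_\vartheta$ by $\phi^V_{\vartheta+t}$, which only shrinks the range of integration to $\vartheta>\tau^2+t$. Part (iv) holds for each $\phi^V_\vartheta$, and hence in general by Tonelli's theorem.

For Part (iii), substitute $\rho=\vartheta^{-1/2}$ and $U=\tau/\sqrt\vartheta$ to obtain
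$$m_V(r)=2\int_0^\infty\rho^{d-4}E\,\phi_1^V(\rho r-U\xi)\,d\rho,\qquad U\sim\mathrm{Unif}(0,1). \tag{4}$$
For $r\in V$ with $\|r\|\geq\delta$, the derivatives of order $k\leq2$ of $\rho^{d-4}\phi_1^V(\rho r-U\xi)$ are bounded by
$$C\rho^{d-4+k}\exp\{-(\rho\delta-\|\xi\|)_+^2/4\}.$$
The integral of this bound over $\rho$ is at most $C'(1+\|\xi\|)^{d-1}$, which has finite mean. So $m_V$ is $C^2$ and may be differentiated under the integral. The heat equation $\frac12\Delta\phi^V_\vartheta=\partial_\vartheta\phi^V_\vartheta$ then gives
$$\tfrac12\Delta m_V(r)=-\int_0^\infty E\,\phi^V_{\tau^2}(r-\tau\xi)\,d\tau\leq0.\qquad\square$$

### 7.2. Proof of Proposition 2

We drop $\gamma$ from $X_\gamma$ and the estimators. We first reduce to one coefficient. We then write its posterior mean as a derivative of the log integrated likelihood with respect to the covariate, and bound that derivative.

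*Reduction.* Both estimators satisfy $\hat\theta(X,y+X\theta)=\hat\theta(X,y)+\theta$ and $\hat\theta(XH,y)=H^{-1}\hat\theta(X,y)$ for invertible $H$. Write $X=Q(X^TX)^{1/2}$. Under A1, $Q$ is uniform over matrices with orthonormal columns and is independent of $X^TX$. Then
$$\hat\theta-\theta^*=(X^TX)^{-1/2}\hat\theta(Q,\epsilon).$$
Since $QH$ has the law of $Q$ for orthogonal $H$, the vector $\hat\theta(Q,\epsilon)$ is spherically symmetric.

Each estimator therefore has conditional second moment matrix about $\theta^*$ equal to $(X^TX)^{-1}$ times a constant that does not depend on $(\Sigma,\theta^*)$. It is unbiased if that constant is finite. To compare the two constants, it suffices to compare the second moments of the last coordinate when $\Sigma=I$ and $\theta^*=0$.

Condition on the other columns, and let $V$ be their orthogonal complement, of dimension $d=d_\gamma+1\geq6$. Put $r=P_V\epsilon$, which is non-zero almost surely. Let $x\sim N(0,I_V)$ be the projection of the last column onto $V$.

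The least squares estimate is $x^Tr/\|x\|^2$, with second moment $\|r\|^2/\{d(d-2)\}$. By Proposition 1(iv), the posterior mean is
$$\hat u=\frac1{M(x)}\int_{\mathbb R}u\,g(u)\,du,\qquad g(u)=m_V(r-ux),\qquad M(x)=\int_{\mathbb R}g(u)\,du.$$
Since $d(d-2)/(d-5)^2=(d_\gamma^2-1)/(d_\gamma-4)^2$, it remains to show that
$$E\hat u^2\leq\|r\|^2/(d-5)^2. \tag{5}$$

*Differential identities.* Let $\Omega=V\setminus\mathbb Rr$. By Proposition 1(i) and (iii), the derivatives of $m_V$ of order $k\leq2$ at $v$ are $O(\|v\|^{3-d-k})$. Also $\|r-ux\|\geq c(1+|u|)$, locally uniformly in $x\in\Omega$. As $d\geq6$, this justifies the differentiations and integrations by parts that follow.

We have $\nabla M=-\int u\,\nabla m_V(r-ux)\,du$ and $g'(u)=-x^T\nabla m_V(r-ux)$. Hence
$$\Delta M=\int u^2\Delta m_V(r-ux)\,du\leq0,\qquad x^T\nabla M=\int ug'(u)\,du=-M. \tag{6}$$
Euler's identity $(r-ux)^T\nabla m_V=(3-d)g$ gives $r^T\nabla m_V=(3-d)g-ug'$. Therefore
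$$r^T\nabla M=(d-3)\int ug\,du+\int u^2g'\,du=(d-5)\,\hat u\,M.$$
With $\ell=\log M$ this yields $|\hat u|\leq\|r\|\,\|\nabla\ell\|/(d-5)$. So (5) will follow from $E\|\nabla\ell\|^2\leq1$.

*Bounding the gradient.* We use the logarithmic estimate for supersolutions (cf. Moser, 1961). By (6), on $\Omega$,
$$\Delta\ell-x^T\nabla\ell\leq1-\|\nabla\ell\|^2.$$
Let $\chi:\Omega\to[0,1]$ be smooth with compact support, and put $N^2=E(\chi^2\|\nabla\ell\|^2)$. Multiplying by $\chi^2$ and applying Gaussian integration by parts gives
$$N^2\leq1+2E(\chi\,\nabla\chi^T\nabla\ell)\leq1+2N\,(E\|\nabla\chi\|^2)^{1/2}.$$
Take a smooth $\eta$ with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set
$$\chi(x)=\eta\{\operatorname{dist}(x,\mathbb Rr)/\delta\}\,\{1-\eta(\delta\|x\|)\}.$$
As $\delta\to0$, $\chi\to1$ on $\Omega$ and $E\|\nabla\chi\|^2=O(\delta^{d-3}+\delta^2)\to0$. Fatou's lemma gives $E\|\nabla\ell\|^2\leq1$. $\square$

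### 7.3. Proof of Proposition 3

We apply the chain rule argument of Barron (1999) across covariates rather than observations. Condition on $X$. Let $V_j$ be the orthogonal complement of the first $j$ columns, let $f_j$ be the density of $P_{V_j}\epsilon$, and let $m_j=m_{V_j}$.

The ratio $f_{j-1}/f_j$ is the conditional density of the component of $\epsilon$ along $V_{j-1}\cap V_j^\perp$, given $P_{V_j}\epsilon$. By Proposition 1(iv), $m_{j-1}/m_j$ is also a probability density for this component. Given $y$, one affine change of variable turns these two densities into the two posteriors of $\theta_j$. Hence
$$D_j=E\log\frac{f_{j-1}/f_j}{m_{j-1}/m_j}(\epsilon).$$
These logarithms have integrable negative parts. Together with $\log(f_{n-4}/m_{n-4})$ they sum to $\log(f^{(n)}/m)$.

In dimension four, (4) gives $m_{n-4}(r)\leq2(2\pi)^{-3/2}/\|r\|$, so
$$\int_{V_{n-4}} m_{n-4}(r)\,e^{-\|r\|^2/(2\sigma^2)}\,dr\leq\pi\sigma^3.$$
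Also $E\|P_{V_{n-4}}\epsilon\|^2=4\sigma^2$. Non-negativity of KL divergence now gives $E\log(f_{n-4}/m_{n-4})\geq-\log(\pi\sigma^3)-2$, and the result follows. $\square$

### 7.4. Proof of Proposition 4

Let $q^t$ be the convolution of $q$ with $N(0,t)$. By Jensen's inequality and Taylor's theorem, $t^{-1}\log(q^t/q)\geq-\|\psi'\|_\infty/2$. As $t\to0$, the left side converges pointwise to $q''/(2q)=(\psi^2-\psi')/2$. Its expectation is non-positive, by optimality of $q$. Fatou's lemma gives $B\leq A$.

Optimality over shifts and rescalings gives $E\psi(\epsilon_1)=0$ and $E\{\epsilon_1\psi(\epsilon_1)\}=1$. Differentiating under the expectation is valid because $\psi$ grows at most linearly. Hence
$$1=\operatorname{Cov}\{\epsilon_1,\psi(\epsilon_1)\}^2\leq\sigma^2B,$$
with equality only if $\psi(\epsilon_1)$ is almost surely affine in $\epsilon_1$. $\square$

### 7.5. Proof of Proposition 5

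We need a mean value inequality for rotations about an axis.

**Lemma 1.** *Let $r\in V\setminus\{0\}$, and let $O$ be uniform over the orthogonal maps of $V$ that fix $r$. Put $w(v)=\int_0^\infty m_V^N(v+ur)\,du$. For every $v\in V$ outside the ray $\{-ur:u\geq0\}$,*
$$\frac{E\,m_V(Ov)}{m_V(r)}\leq\frac{w(v)}{w(r)}.$$

*Proof.* The function $\bar m(v)=E\,m_V(Ov)$ is $C^2$ with $\Delta\bar m\leq0$. The function $w$ is positive and harmonic off the ray. Both are homogeneous of degree $3-d$ and invariant under the maps $O$. So $h=\bar m/w$ depends only on the angle $\omega\in[0,\pi)$ between $v$ and $r$.

We have $\operatorname{div}(w^2\nabla h)=w\Delta\bar m-\bar m\Delta w\leq0$. On the unit sphere this reads
$$\frac{d}{d\omega}\left\{(\sin\omega)^{d-2}\,w^2\,\frac{dh}{d\omega}\right\}\leq0.$$
The term in braces tends to zero as $\omega\to0$. Hence $h$ is non-increasing in $\omega$, and $h\leq h(0)=m_V(r)/w(r)$. $\square$

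*Part (i).* Take $V=V_{\gamma_0}$ and $r=P_Vy$. Let $W$ be the column span of $P_VX_{\gamma\setminus\gamma_0}$. Almost surely $r\notin W$, so $r+W$ avoids the ray.

Extend $O$ by the identity on $V^\perp$. It then fixes $y$ and $X_{\gamma_0}$. Given $(y,X_{\gamma_0})$, the remaining columns are a linear function of $X_{\gamma_0}$ plus a matrix with i.i.d. centred Gaussian rows. Replacing $X$ by $OX$ therefore preserves its conditional law, and it leaves $S$ unchanged.

This replacement turns $m_\gamma(y)=\int_Wm_V(r+x)\,dx$ into $\int_Wm_V(O(r+x))\,dx$. Averaging over $O$ and using Lemma 1, the conditional expectation in Part (i) is at most $\int_Ww(r+x)\,dx/w(r)$. By Proposition 1(iv),
$$\int_Ww(r+x)\,dx=\int_0^\infty m_\gamma^N((1+u)r)\,du=\frac{m^N_\gamma(y)}{d_\gamma-3},\qquad w(r)=\frac{m^N_{\gamma_0}(y)}{d_{\gamma_0}-3}.$$
Both quantities are functions of $S$, and their ratio is the stated bound.

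*Part (ii).* Take $V=\mathbb R^n$, $r=\epsilon$ and $v=y-X\theta$. Replacing $X$ by $OX$ preserves its law, sends $y$ to $Oy$ and $v$ to $Ov$, and leaves $S$ unchanged. Lemma 1 bounds the conditional expectation by $w(v)/w(r)$. When $\cos\omega>0$, insert $\|v+ur\|\geq\|v\|+u\|r\|\cos\omega$ in the definition of $w$ and integrate over $u$. $\square$

### 7.6. Proof of Proposition 6

Write $V,d,t,R,L$ for $V_\gamma,d_\gamma,t_\gamma,R_\gamma,L_\gamma$, and let $r=P_V\epsilon$. If $t=0$ then $L=1$, so suppose $t>0$. Under A1, $P_Vy=P_V(\epsilon+\sqrt t\,z)$, where $z\sim N(0,I_n)$ is independent of $X_\gamma$.

*Part (i).* The case $\lambda=1$ is Proposition 1(ii). For $\lambda<1$ put
$$\mu=\frac\lambda{1-\lambda},\qquad h=(1-\lambda)R,\qquad\kappa=1+h.$$
We compare the law $\mathbb P=N(r,tI_V)$ of $P_Vy$ with $\mathbb Q=N(\kappa r,\kappa tI_V)$. By Proposition 1(i)–(ii), $E_{\mathbb Q}L\leq m_V(\kappa r)/m_V(r)=\kappa^{3-d}$. Hölder's inequality gives
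$$E_{\mathbb P}L^\lambda\leq\kappa^{\lambda(3-d)}\left\{E_{\mathbb P}(d\mathbb P/d\mathbb Q)^\mu\right\}^{1-\lambda}. \tag{7}$$
At the point $r+\sqrt t\,x$, with $x\in V$,
$$\log\frac{d\mathbb P}{d\mathbb Q}=\frac d2\log\kappa-\frac{h\|x\|^2}{2\kappa}-\frac{h\,r^Tx}{\kappa\sqrt t}+\frac{h^2\|r\|^2}{2\kappa t}.$$
Set $\alpha=\mu h/\kappa$ and note that $\|r\|^2/t=d/R$. Integrating over $x\sim N(0,I_V)$,
$$E_{\mathbb P}(d\mathbb P/d\mathbb Q)^\mu=\kappa^{\mu d/2}(1+\alpha)^{-d/2}\exp\left\{\frac{d\alpha}{2R}\Big(h+\frac\alpha{1+\alpha}\Big)\right\}.$$
Now $h+\alpha/(1+\alpha)=h(1+\mu)/(1+\alpha)=R/(1+\alpha)$, and $\alpha/(1+\alpha)\leq\log(1+\alpha)$. So the last display is at most $\kappa^{\mu d/2}$. Substituting into (7) gives $E_{\mathbb P}L^\lambda\leq\kappa^{-\lambda(d-6)/2}$.

For the logarithmic bound, use $\lambda E\log L\leq\log EL^\lambda$ and let $\lambda\to0$.

*Part (ii).* Let $v=\epsilon+\sqrt t\,z$, and let $f_t$ be the density of $v_1$. Define $J=\sum_i\log\{f(\epsilon_i)/f_t(v_i)\}$, so that $EJ=nI_f(t)$. Given $z$, the density of $v$ is $\prod_if(v_i-\sqrt t\,z_i)$. Cancelling this density and applying Proposition 1(ii),
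$$E(L^{-1}e^{-J}\mid X_\gamma)\leq\int\frac{E_z\,m_V(v-\sqrt t\,z)}{m_V(v)}\prod_if_t(v_i)\,dv\leq1. \tag{8}$$
Jensen's inequality gives $E(-\log L)\leq EJ$. $\square$

### 7.7. Proof of Corollary 1

We first bound the ratios that contain no signal.

**Lemma 2.** *Assume A1. Let $\gamma_0\subset\gamma$, $j=p_\gamma-p_{\gamma_0}$, $d_\gamma\geq n/2+3$ and $P_{\gamma_0}v\neq0$.*

*(i) Under A3,*
$$\frac{m_\gamma(v)}{m_{\gamma_0}(v)}\geq\left\{\frac{2\pi\|P_{\gamma_0}v\|^2}{(K+2)n}\right\}^{j/2}.$$

*(ii) If $v$ is conditionally independent of $X_\gamma$ given $X_{\gamma_0}$, then for $\lambda\in(0,1)$,*
$$E\left[\Big\{\frac{m_\gamma(v)}{m_{\gamma_0}(v)}\Big\}^\lambda\,\Big|\,v,X_{\gamma_0}\right]\leq(1-\lambda)^{-j}\left(\frac{16\pi\|v\|^2}n\right)^{\lambda j/2}.$$

*Proof.* Both parts are trivial when $j=0$, so let $j\geq1$.

For Part (i), note that $\phi_\vartheta^{V_\gamma}\geq(2\pi\vartheta)^{j/2}\phi_\vartheta^{V_{\gamma_0}}$ pointwise. Let $\tilde E$ denote posterior expectation under $\gamma_0$ with response $v$. The ratio is then at least $\tilde E(2\pi\vartheta)^{j/2}$, which by Jensen's inequality is at least $(2\pi/\tilde E\vartheta^{-1})^{j/2}$.

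Put $\rho=\|P_{\gamma_0}v\|/\sqrt\vartheta$ and $d=d_{\gamma_0}$. By (4), the posterior density of $\rho$ given $U\xi$ is proportional to $\rho^{d-4}e^{-\rho^2/2+\zeta\rho}$, for some $\zeta$ with $\zeta^2\leq Kn$. Under this density, integration by parts gives
$$E\rho^2=d-3+\zeta E\rho,\qquad(d-4)E\rho^{-1}=E\rho-\zeta. \tag{9}$$
The first identity and $\zeta\rho\leq(\zeta^2+\rho^2)/2$ give $E\rho^2\leq(K+2)n$. This proves Part (i).

For Part (ii), apply Proposition 5(i) with design $X_\gamma$ and response $v$. Its factor is at most $2^j$. By conditional Jensen, it suffices to bound the $\lambda$-th moment of $2^jm_\gamma^N(v)/m_{\gamma_0}^N(v)$.

Log-convexity of $\Gamma$ gives $G_{k-1}/G_k\leq\{2\pi/(k-4)\}^{1/2}\leq(4\pi/n)^{1/2}$ for $k>d_\gamma$. Hence
$$\frac{m^N_\gamma(v)}{m^N_{\gamma_0}(v)}\leq\left(\frac{4\pi\|v\|^2}n\right)^{j/2}\beta^{-d_\gamma/2},\qquad\beta=\frac{\|P_\gamma v\|^2}{\|P_{\gamma_0}v\|^2}\sim\mathrm{Beta}(d_\gamma/2,\,j/2).$$
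This law is stochastically larger than $\mathrm{Beta}(d_\gamma/2,\,j)$. Therefore
$$E\beta^{-\lambda d_\gamma/2}\leq\prod_{i=0}^{j-1}\frac{d_\gamma/2+i}{(1-\lambda)d_\gamma/2+i}\leq(1-\lambda)^{-j}.\qquad\square$$

To prove the corollary, let $\gamma_0=\gamma\cap\gamma^*$. By Lemma 2, the logarithms of $m_\gamma(\epsilon)/m_{\gamma_0}(\epsilon)$ and $m_{\gamma^*}(\epsilon)/m_{\gamma_0}(\epsilon)$ are $o_p(n)$. By (3), the log Bayes factor is then $-\log L_\gamma+o_p(n)$.

For fixed $\lambda$, Proposition 6(i) and Markov's inequality give
$$-\log L_\gamma\geq\tfrac12(d_\gamma-6)\log\{1+(1-\lambda)R_\gamma\}-O_p(1).$$
Since $R_\gamma\to t_\gamma/\sigma^2$ in probability and $\lambda$ is arbitrary, the lower bound follows.

Similarly, (8) gives $-\log L_\gamma\leq J+O_p(1)$. The law of large numbers gives $J/n\to I_f(t_\gamma)$, which proves the upper bound. $\square$

### 7.8. Proof of Proposition 7

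Here $y_1\sim q_{1+\delta}$, so the rate under the correct family is $I_f(1)$. Taking $\theta=1$ and $g=q_0$ in the first supremum,
$$a_1\geq I_f(1)-\mathrm{KL}(q_\delta\,\|\,q_0)+\inf_{g\in\mathcal Q}\mathrm{KL}(q_{1+\delta}\,\|\,g).$$
Since $q_\delta/q_0\leq Ee^{\sqrt\delta|z_1|}$, the first divergence tends to zero as $\delta\to0$.

The $L^1$ closure of $\mathcal Q$ contains only two-piece Normal and Laplace densities, possibly one-sided. None of these is both smooth and exponentially tailed, whereas $q_1$ is. So $q_1$ has positive $L^1$ distance from $\mathcal Q$. As $q_{1+\delta}\to q_1$ in $L^1$, Pinsker's inequality keeps the infimum bounded away from zero. $\square$

### 7.9. Proof of Proposition 8

For a model $\gamma$, put $\gamma_0=\gamma\cap\gamma^*$, $a=|\gamma^*\setminus\gamma|$ and $j=|\gamma\setminus\gamma^*|$. By (3), its posterior odds against $\gamma^*$ are
$$B_\gamma=p^{b(a-j)}\,L_\gamma\,\frac{m_\gamma(\epsilon)}{m_{\gamma_0}(\epsilon)}\,\frac{m_{\gamma_0}(\epsilon)}{m_{\gamma^*}(\epsilon)}.$$
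We must show that $\sum_{\gamma\neq\gamma^*}B_\gamma\to0$ in probability. Since $x\mapsto x^\lambda$ is subadditive for $\lambda\in(0,1)$, it suffices to bound sums of $\lambda$-th moments on events of probability tending to one. Every $o(1)$ below is uniform in $\gamma$.

The event $\mathcal E=\{\|P_{\gamma^*}\epsilon\|^2\geq\|\epsilon\|^2/2\}$ has probability at least $1-2s/n$, by Markov's inequality. We bound the three random factors of $B_\gamma$ in turn.

- On $\mathcal E$, Lemma 2(i) bounds the last factor by $p^{o(1)a}$.
- Given $X_\gamma$, Proposition 6(i) bounds the $\lambda$-th moment of $L_\gamma$, with $R_\gamma\geq(d_\gamma/n)a\varrho$.
- The middle factor is a function of $X_\gamma$. By Lemma 2(ii), its $\lambda$-th moment is at most $p^{o(1)j}$.

We combine these using $\log(1+cx)\geq c\log(1+x)$ for $c\in[0,1]$. For fixed $\lambda$ this gives
$$E(B_\gamma^\lambda 1_{\mathcal E})\leq p^{-\lambda j(b-o(1))+\lambda a(b+o(1))}\exp\left[-(1-o(1))\frac{\lambda an}{2s}\log\{1+(1-\lambda)s\varrho\}\right]. \tag{10}$$

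*Case (i).* With $\lambda=1/2$, (10) is at most $p^{-j(b/2-o(1))-a(5/4-o(1))}$. At most $p^{a+j}$ models have a given pair $(a,j)$. Since $b>2$, the sum over $(a,j)\neq(0,0)$ tends to zero.

*Case (ii).* Choose $\lambda'\in(1/b,1)$, and then $\lambda\in(0,\lambda')$ with $(1-\lambda)b'>b$. For $\gamma_0\subsetneq\gamma^*$, (10) gives $E(B_{\gamma_0}^\lambda1_{\mathcal E})\leq p^{-ca}$ for some $c>0$ and all large $n$. There are at most $s^a=p^{o(1)a}$ such models for each $a$. Hence
$$\sum_{\gamma_0\subsetneq\gamma^*}E(B_{\gamma_0}^\lambda1_{\mathcal E})\to0. \tag{11}$$

For $\gamma_0\subset\gamma^*$, let $T_{\gamma_0}$ be the sum of $p^{-bj}m_\gamma(y)/m_{\gamma_0}(y)$ over models with $\gamma\cap\gamma^*=\gamma_0$ and $j\geq1$. Then
$$\sum_{\gamma\neq\gamma^*}B_\gamma=T_{\gamma^*}+\sum_{\gamma_0\subsetneq\gamma^*}B_{\gamma_0}(1+T_{\gamma_0}). \tag{12}$$
The event $\mathcal E'=\{\|y\|^2\leq n(\sigma_n^2+\theta^{*T}\Sigma\theta^*)\log p\}$ has probability tending to one. The inactive columns are independent of $(X_{\gamma^*},y)$, so Lemma 2(ii) applies with $v=y$. On $\mathcal E'$ it gives
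$$E(T_{\gamma_0}^{\lambda'}\mid X_{\gamma^*})\leq\sum_{j\geq1}p^{j(1-\lambda'b+o(1))}=o(1).$$
By Jensen's inequality, the conditional $\lambda$-th moment is also $o(1)$. The events $\mathcal E,\mathcal E'$ and the odds $B_{\gamma_0}$ are determined by $X_{\gamma^*}$. Together with (11), this shows that the $\lambda$-th moment of (12) on $\mathcal E\cap\mathcal E'$ tends to zero.

*Proper priors.* Restricting the prior to the ellipsoid multiplies each $c_\gamma m_\gamma(y)$ by the flat-prior posterior probability of that ellipsoid. This probability is at most one, so it suffices to show that it tends to one under $\gamma^*$.

Under the flat-prior posterior,
$$X_{\gamma^*}\theta_{\gamma^*}=(I-P_{\gamma^*})(y-\tau\xi-\sqrt\vartheta\,z),$$
where $z\sim N(0,I_n)$ is independent of $(\tau,\xi,\vartheta)$. Apply (9) to the model $\gamma^*$ with $v=y$. It shows that the posterior mean of $\sqrt\vartheta$ is at most $2\|y\|\sqrt{(K+2)n}/(d_{\gamma^*}-4)$. Since $\tau<\sqrt\vartheta$, the posterior mean of $\|X_{\gamma^*}\theta_{\gamma^*}\|$ is $O(K\|y\|)$. Markov's inequality completes the proof. $\square$
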